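# Over-the-Air Federated Learning from the Normalization Scalars Alone: A Minimax Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the over-the-air federated learning (FL) protocol of Liu, Yuan and Zhang, each device standardizes its gradient before analog transmission and reports the mean and variance of its entries over an error-free link. We ask how much these two scalars reveal. For smooth, strongly convex local losses, we show that a server which only chooses the broadcast models can recover any local gradient to relative error $\epsilon$ from $O(\epsilon^{-4/3})$ reports. The constant is polynomial in the dimension and the condition number, and the exponent is optimal. The server can therefore reach a training gap of $O(T^{-3/2})$ in $T$ rounds with the analog transmitters switched off. We also prove a lower bound against all server policies, including adaptive device selection, power control, beamforming and configuration of a reconfigurable intelligent surface (RIS). Up to constants and an exponentially small term, the minimax gap is $\min\{T^{-3/2},(\gamma T)^{-1}\}$, where $\gamma$ is the best signal-to-noise ratio (SNR) that the RIS can give the weakest device.

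## I. Introduction

Over-the-air FL adds local gradients by letting their waveforms superpose [2]. Its accuracy is limited by noise and by the devices with the weakest channels. Liu, Yuan and Zhang [1] use a RIS to help these stragglers. They bound the training gap of constant-step gradient descent by a quantity that does not vanish with time, and they reduce this quantity by selecting devices and tuning the RIS.

One feature of [1] is that each device normalizes its gradient by its *own* mean and variance, so that its power constraint always holds. The parameter server (PS) needs both numbers to undo the normalization. They are sent separately and without error, and their cost is treated as negligible. The same convention appears in recent work [3]. Analyses of over-the-air optimization such as [4], [5] concern the information in the noisy signal. What can be learned from the two scalars, and what rate the complete uplink allows, seem not to have been asked.

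The two scalars give the norm of the local gradient. Boulmezaoud, Cieutat and Daniilidis [6] proved that a $C^2$ convex function bounded below is determined, up to a constant, by the norm of its gradient. Smoothness was removed in [7], and Daniilidis and Drusvyatskiy [8] proved stability in the supremum norm. These results assume that the norm is known on a whole region. Shape-from-shading methods [9], [10] solve the corresponding eikonal equation on a grid, whose size grows exponentially with the dimension. Comparison oracles pose the complementary problem, in which gradient directions can be estimated but magnitudes cannot [11]. To our knowledge, neither a polynomial query bound nor a sharp rate was known for recovering a gradient from gradient norms.

Our contributions are as follows.

- We give a randomized algorithm that recovers a gradient from $O(\epsilon^{-4/3})$ gradient norms, with polynomial dependence on the dimension and no logarithmic factor. We prove that the exponent $4/3$ cannot be improved.
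- We show that the normalization scalars alone suffice for training, at the rate $T^{-3/2}$. For fixed channels this is asymptotically faster than the rate $T^{-1}$ obtained by averaging the analog signal.
- We determine the order of the minimax gap in both $T$ and the straggler's SNR. After about $\gamma^2$ rounds, no use of the analog channel or the RIS improves this order.

Section II describes the system, and Section III states the results. Section IV constructs the server policy. Section V concludes, and the longer proofs are in the appendices.

*Notation:* $|\cdot|$ is the Euclidean norm and $\mathbf 1$ is the all-ones vector. For functions on $[0,\Theta]$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the $L^2$ norm and inner product. We write $\mathrm{poly}(\cdot)$ for a quantity bounded by a fixed polynomial in its arguments.

## II. System Model

### A. FL System

There are $M\ge2$ devices, and the model is $w\in\mathbb R^D$ with $D\ge3$. Device $m$ holds a fraction $\pi_m>0$ of the data and has local loss $F_m$. The PS wants to find the minimizer $w^\star$ of $F=\sum_m\pi_mF_m$.

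In each round, the PS broadcasts a model $w$ and selects a set $\mathcal M$ of devices. Each selected device computes $g_m=\nabla F_m(w)$.

### B. RIS-Assisted Uplink with Local Normalization

As in [1], a selected device first reports, without error,

$$\bar g_m=\frac{\mathbf 1^Tg_m}{D},\qquad \nu_m^2=\frac{|g_m-\bar g_m\mathbf 1|^2}{D}.$$

It then forms $s_m=(g_m-\bar g_m\mathbf 1)/\nu_m$, with $s_m=0$ if $\nu_m=0$. The PS chooses the RIS phases $\theta$ and transmit factors $p_m$ with $|p_m|^2\le P_0$. Its $N$ antennas receive

$$Y=\sum_{m\in\mathcal M}h_m(\theta)\,p_m\,s_m^T+\mathsf N\in\mathbb C^{N\times D}.$$

Here $h_m(\theta)$ is the known effective channel, and $\mathsf N$ has independent $\mathcal{CN}(0,\sigma^2)$ entries. Define the straggler's SNR by

$$\gamma=\min_m\max_\theta\frac{P_0|h_m(\theta)|^2}{\sigma^2}.$$

Let $m_*$ attain the minimum, and put $\pi_*=\pi_{m_*}$.

The devices always behave as described. A *policy* is any randomized rule by which the PS chooses $w,\mathcal M,\theta$ and $\{p_m\}$ from its observations so far, and outputs $\hat w$ after $T$ rounds. The PS keeps all of $Y$, so every receive beamformer is covered.

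## III. Performance Analysis and Problem Formulation

### A. Assumptions and Preliminaries

We assume the following, with known constants and $\kappa=\omega/\mu\ge2$.

- **B1.** Each $F_m$ is $C^2$, and $\mu I\preceq\nabla^2F_m\preceq\omega I$.
- **B2.** $|\nabla F_m(0)|\le G$ for every $m$.

The *minimax gap* $\mathcal E_T$ is the infimum of all $e$ for which some policy satisfies

$$\Pr\{F(\hat w)-F(w^\star)>e\}\le1/4$$

on every instance obeying B1 and B2.

Since $|g_m|^2=D(\bar g_m^2+\nu_m^2)$, one round lets the PS evaluate $|\nabla F_m|$ at a point of its choice. We call this a *query*.

**Remark 1.** In [1], strong convexity and smoothness are imposed on $F$ only. We impose them on each $F_m$, as holds for regularized smooth convex losses. Some local assumption is needed: all linear losses $c^Tw$ with $c\perp\mathbf 1$ and $|c|=1$ produce the same reports.

### B. Learning Performance Analysis

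**Theorem 1.** Consider functions $\Phi$ satisfying B1, and fix $w\in\mathbb R^D$.

(a) For $\epsilon,\beta\in(0,1)$, there is an algorithm that makes at most $\mathrm{poly}(D,\kappa,1/\beta)\,\epsilon^{-4/3}$ queries to $|\nabla\Phi|$ and, with probability at least $1-\beta$, returns $\hat g$ with
$$|\hat g-\nabla\Phi(w)|\le\epsilon|\nabla\Phi(w)|.$$

(b) There is an absolute constant $c>0$ with the following property. Every randomized algorithm making $T\ge1$ queries has, for some $\Phi$, relative error at least $cT^{-3/4}$ with probability greater than $1/4$. This remains true if each query also returns $\mathbf 1^T\nabla\Phi$.

*Proof:* See Section IV-C for (a) and Appendix C for (b).

**Theorem 2.** There are an absolute constant $c>0$ and a constant $C=\mathrm{poly}(D,\kappa,M)$ such that, for all channels and all $T\ge1$,

$$c\,\pi_*^2(1-\pi_*)^2\min\Big\{T^{-3/2},\frac1{D\gamma T}\Big\}\le\frac{\mu\,\mathcal E_T}{G^2}\le C\min\Big\{T^{-3/2},\frac1{\gamma T}+e^{-T/C}\Big\}.$$

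The upper bound $CT^{-3/2}$ is attained with $p_m=0$ in every round.

*Proof:* See Section IV-D for the upper bound and Appendix C for the lower bound.

**Corollary 1.** Fix $D,\kappa$ and the data fractions. For $T\ge D^2\gamma^2$, the minimax gap has order $(G^2/\mu)T^{-3/2}$, uniformly over all channels and RIS sizes.

*Proof:* In this range, $T^{-3/2}\le1/(D\gamma T)$. ∎

### C. Further Discussions

The residual gap in [1, Corollary 1] is a bound for one fixed recursion. Under B1, Theorem 2 shows that the uplink itself imposes no such floor, even when a straggler has no analog channel at all. Enlarging the RIS raises $\gamma$ and postpones the change from $(\gamma T)^{-1}$ to $T^{-3/2}$, but it does not alter the final exponent.

Theorem 1 is also a statement about privacy. A PS that chooses the broadcast models can extract individual gradients from devices that follow the protocol exactly. Superposition and noise in $Y$ give no protection, because $Y$ is never used.

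Our polynomial constants are large, and we do not propose the policy for training large networks. If the devices could be reprogrammed, they could simply send gradient entries over the error-free link. The theorems describe what the existing protocol already discloses.

## IV. Server Design

### A. Reformulation over Paths

Make one query at $w$, and return $0$ if the answer is $0$. Otherwise, translate and rescale so that

$$w=0,\qquad|\nabla\Phi(0)|=1,\qquad\kappa^{-1}I\preceq\nabla^2\Phi\preceq I.$$

Queries give values of $V=\frac12|\nabla\Phi|^2$. The gradient flow $\dot x=-\nabla\Phi(x)$ satisfies $\ddot x=\nabla V(x)$, which is the observation behind [6]. Its initial velocity is $-\nabla\Phi(0)$. We will approximate this flow in stages, each of which halves the error.

A stage has a horizon $\Theta\ge\Delta:=200\kappa$ and an accuracy $\delta>0$. Its parameters are

$$\eta=\frac{\delta}{100\sqrt\kappa},\qquad\ell=\frac{\eta}{4D\Theta^{3/2}},\qquad\Lambda=(1+\Theta)^2+\frac{2\sqrt D\,\Theta^{3/2}\delta}{\ell}.$$

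The quantities $\delta/\eta$, $\delta/\ell$ and $\Lambda$ are all $\mathrm{poly}(D,\Theta)$.

Let $u$ be uniform on $Q=[-\frac12,\frac12]^D$. Define the smoothed gradient and Hessian by

$$b(x)=\mathbb E\,\nabla\Phi(x+\ell u),\qquad H(x)=\mathbb E\,\nabla^2\Phi(x+\ell u).$$

Then $\kappa^{-1}I\preceq H\preceq I$, and

$$|b(x)-\nabla\Phi(x')|\le\ell\sqrt D\ \ (x'\in x+\ell Q),\qquad|H(x)-H(x')|_{\rm op}\le\frac{\sqrt D}{\ell}|x-x'|.\tag{1}$$

The second bound holds for all $x,x'$. Indeed, the part of the cube $x+\ell Q$ outside $x'+\ell Q$ has relative volume at most $\sum_i|x_i-x_i'|/\ell$.

For a velocity $v\in L^2([0,\Theta];\mathbb R^D)$, put $x(t)=\int_0^tv$. Evaluating $b$ and $H$ along this path, define

$$r=v+b,\qquad P(t)=v(t)-\int_0^tHb.$$

The residual $r$ measures how far the path is from a gradient flow. It cannot be observed, but $P$ can be estimated. Since $\frac d{dt}b=Hv=Hr-Hb$, the two are related by

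$$P(t)=r(t)-b(0)-\int_0^tHr.\tag{2}$$

### B. Estimating $P$ from Queries

Let $u^{i\pm}$ be $u$ with its $i$th entry replaced by $\pm\frac12$. Following Gupal [12], set

$$\xi_i(t;u)=\frac{V(x(t)+\ell u^{i+})-V(x(t)+\ell u^{i-})}{\ell}.$$

Fix an integer $A\ge1$. Divide $[0,\Theta]$ into $n=\lceil A\Theta\max\{1,\delta^{-4/3}\}\rceil$ cells of length $h=\Theta/n$.

Draw one $u$ for the whole path. Draw an independent uniform time $t_k$ in each cell $k$, as in stratified quadrature [13]. Form

$$v(t)-h\sum_{k:\,kh\le t}\xi(t_k;u).$$

Let $\hat P$ be the average of $A$ independent copies of this function. It costs $2DAn$ queries.

**Lemma 1.** If $\|r\|\le2\delta$, then $\Pr\{\|\hat P-P\|>3\eta/4\}\le\mathrm{poly}(D,\Theta)/A$.

*Proof:* See Appendix A.

The finite differences may fluctuate by an amount of order one as $u$ varies. However, when $u$ is held fixed along the path, the main fluctuation is the time derivative of a small function. It therefore nearly cancels on integration.

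### C. Gradient Recovery and Its Complexity

> **Algorithm 1 (one stage).** Input: $v,\Theta,\delta$.
>
> Repeat at most $\lceil2\Lambda\delta^2/\eta^2\rceil$ times:
> 1. Compute $\hat P$ with fresh randomness.
> 2. Let $\hat c=\Theta^{-1}\int_0^\Theta\hat P$ and $d=\hat P-\hat c$.
> 3. If $\|d\|\le3\eta$, return $v$ and $\hat g=-\hat c$. Otherwise, replace $v$ by $v-d/\Lambda$.
>
> If the loop ends without returning, return $v$ and $\hat g=0$.

The algorithm maps step functions to step functions, so it is a finite procedure.

**Lemma 2.** Suppose the input satisfies $\|v+\nabla\Phi(x)\|\le\delta$. For a suitable $A=\mathrm{poly}(D,\Theta,1/\beta)$, with probability at least $1-\beta$ the output satisfies

$$\|v+\nabla\Phi(x)\|_{L^2[0,\Theta-\Delta]}\le\delta/2,\qquad|\hat g-\nabla\Phi(0)|\le\delta/2.$$

The stage uses $\mathrm{poly}(D,\Theta,1/\beta)\max\{1,\delta^{-4/3}\}$ queries.

*Proof:* See Appendix B.

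*Proof of Theorem 1(a):* Let $J$ be the least positive integer with $2^J\epsilon\ge\sqrt{J\Delta}$, and start with $v=0$. For $j=J,J-1,\dots,1$, restrict the current $v$ to $[0,j\Delta]$ and run Algorithm 1 with

$$\Theta=j\Delta,\qquad\delta=2^j\epsilon,\qquad\text{failure probability }\beta/(2j^2).$$

The initial residual has norm $\sqrt{J\Delta}\le2^J\epsilon$. By Lemma 2, each successful stage supplies a valid input to the next, and the last returns $\hat g$ with error at most $\epsilon$. The total failure probability is less than $\beta$.

The number of queries is at most

$$\sum_{j=1}^J\mathrm{poly}(D,\kappa,1/\beta,j)\big(1+2^{-4j/3}\epsilon^{-4/3}\big).$$

Since $J=O(\log(\kappa/\epsilon))$, this is $\mathrm{poly}(D,\kappa,1/\beta)\epsilon^{-4/3}$. ∎

**Remark 2.** The algorithm does not exploit infinite precision. An error of at most $\zeta$ in each normalized value of $V$ moves $\hat P$ by at most $2\zeta\sqrt D\,\Theta^{3/2}/\ell$. For $\zeta=\epsilon^2/\mathrm{poly}(D,\kappa)$, this is below $\eta/4$ in every stage. Appendix B only needs $\|\hat P-P\|\le\eta$.

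### D. Training

*Proof of the upper bound in Theorem 2:* Put $\varrho=1-1/(2\kappa)$ and $w_0=0$. For $k=0,\dots,k_1-1$, estimate each $\nabla F_m(w_k)$ with relative error $\varrho^k/(6\kappa)$ and failure probability $1/(8M(k_1-k)^2)$. Then set

$$w_{k+1}=w_k-\frac1\omega\sum_m\pi_m\hat g_m.$$

All estimates succeed with probability at least $3/4$.

On this event, we claim that $|w_k-w^\star|\le\varrho^kG/\mu$. This holds for $k=0$ by B1 and B2. If it holds for $k$, then $|w_k|\le2G/\mu$, so $|\nabla F_m(w_k)|\le3\kappa G$. Each gradient error is therefore at most $\varrho^kG/2$, and

$$|w_{k+1}-w^\star|\le\Big(1-\frac1\kappa\Big)\frac{\varrho^kG}{\mu}+\frac{\varrho^kG}{2\omega}=\frac{\varrho^{k+1}G}{\mu}.$$

The final gap is thus at most $\kappa G^2\varrho^{2k_1}/(2\mu)$.

First use Theorem 1(a) for the estimates. The number of rounds is at most

$$M\sum_{i=1}^{k_1}\mathrm{poly}(D,\kappa,M,i)\,\varrho^{-4(k_1-i)/3}\le C_1\varrho^{-4k_1/3},\qquad C_1=\mathrm{poly}(D,\kappa,M).$$

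Choose the largest $k_1$ for which the right side is at most $T$, or $k_1=0$ if there is none. This gives the bound $CT^{-3/2}$.

Alternatively, select device $m$ alone, at full power and with its best $\theta$. Matched filtering and de-normalization give an unbiased estimate of $g_m$ with mean-square error at most $D\nu_m^2/(2\gamma)\le|g_m|^2/(2\gamma)$. Averaging $\lceil1/(2\gamma\beta\epsilon^2)\rceil$ repetitions gives relative error $\epsilon$ with probability at least $1-\beta$.

The total number of rounds is now at most $Mk_1+C_2\varrho^{-2k_1}/\gamma$, with $C_2=\mathrm{poly}(\kappa,M)$. Choose the largest $k_1$ for which both terms are at most $T/2$, or $k_1=0$ if there is none. This gives the bound $C((\gamma T)^{-1}+e^{-T/C})$. ∎

## V. Conclusions

For smooth, strongly convex local losses, the normalization scalars of [1] are enough to recover every local gradient and to train the model. The optimal query exponent is $4/3$, and the minimax training gap eventually has order $T^{-3/2}$ for every fixed channel. The optimal dependence on $D$, $\kappa$ and $M$ remains open, as does the rate for losses with more derivatives.

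## Appendix A: Proof of Lemma 1

*Bounds along the path.* We have

$$\frac d{dt}|b|^2=2b^TH(r-b)\le r^THr\le|r|^2.$$

Hence $|b(x(t))|\le|b(0)|+2\delta$. By (1), both $|b(x(t))|$ and the values of $|\nabla\Phi|$ on $x(t)+\ell Q$ are at most $B:=1+3\delta$. It follows that $\|v\|\le2\sqrt\Theta\,B$.

*The finite differences.* Fix $u$ and $i$. Let $\Phi^\pm$ and $g^\pm$ be the values and gradients of $\Phi$ at $x(t)+\ell u^{i\pm}$. Put

$$a_i=\frac{g^+-g^-}{\ell},\qquad q_i=\frac{\Phi^+-\Phi^-}{\ell},\qquad e_i=\frac{g^++g^-}2-b.$$

Then $|a_i|\le1$, the mean $\mathbb E_ua_i$ is the $i$th column of $H$, and $\dot q_i=a_i^Tv$. By (1), both $|e_i|$ and $|q_i-b_i|$ are at most $\ell\sqrt D$. Moreover,

$$\xi_i=a_i^T(b+e_i)=a_i^Tr-\dot q_i+a_i^Te_i,\qquad(Hb)_i=(\mathbb E_ua_i)^Tr-\dot b_i.$$

Subtracting and integrating gives

$$\int_0^t\big(\xi_i-(Hb)_i\big)=\int_0^t(a_i-\mathbb E_ua_i)^Tr+\Big(\int_0^ta_i^Te_i-\big[q_i-b_i\big]_0^t\Big).\tag{3}$$

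The term in parentheses is at most $2\Theta\ell\sqrt D$ in absolute value. Over all coordinates and times, it contributes an $L^2$ error of at most $2D\Theta^{3/2}\ell=\eta/2$.

The first term on the right of (3) has mean zero and variance at most $\Theta\|r\|^2$. After averaging $A$ copies, its expected squared $L^2$ norm is at most $4D\Theta^2\delta^2/A$.

*The quadrature.* We have $|\xi_i|\le B$ and $|\dot\xi_i|\le2B|v|/\ell$. Given $u$, the sum $h\sum_{kh\le t}\xi_i(t_k;u)$ estimates $\int_0^t\xi_i$ with bias at most $hB$, caused by the incomplete last cell. Its variance is at most

$$\sum_kh^3\int_{\text{cell }k}\dot\xi_i^2\le\frac{16\Theta h^3B^4}{\ell^2}.$$

The choice of $h$ gives $hB\le4\delta/A$ and $h^3B^4\le(4\delta)^4/A^3$. Since $\delta/\ell=\mathrm{poly}(D,\Theta)$, the expected squared $L^2$ quadrature error is at most $\mathrm{poly}(D,\Theta)\delta^2/A$. Averaging copies does not increase this bound.

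Thus $\hat P-P$ is the sum of a term of norm at most $\eta/2$ and a term of mean square at most $\mathrm{poly}(D,\Theta)\eta^2/A$. Markov's inequality completes the proof. ∎

## Appendix B: Proof of Lemma 2

*Descent.* Let $R(v)=\frac12\|r\|^2$. Initially, $\|r\|\le\delta+\ell\sqrt{D\Theta}\le2\delta$.

Let $\zeta$ have integral zero over $[0,\Theta]$, and put $\varphi(t)=\int_0^t\zeta$. Then $\varphi$ vanishes at both ends, $\sup|\varphi|\le\sqrt\Theta\|\zeta\|$, and $\|\varphi\|\le\Theta\|\zeta\|$. Replacing $v$ by $v+\zeta$ changes the residual to $r+\zeta+\tilde H\varphi$, where

$$\tilde H=\int_0^1H(x+\lambda\varphi)\,d\lambda,\qquad|\tilde H-H|_{\rm op}\le\frac{\sqrt D}{2\ell}|\varphi|.$$

Integration by parts and (2) give $\langle r,\zeta+H\varphi\rangle=\langle P,\zeta\rangle$. Hence, when $\|r\|\le2\delta$,

$$\begin{aligned}R(v+\zeta)-R(v)&=\langle P,\zeta\rangle+\langle r,(\tilde H-H)\varphi\rangle+\tfrac12\|\zeta+\tilde H\varphi\|^2\\&\le\langle P,\zeta\rangle+\tfrac\Lambda2\|\zeta\|^2.\end{aligned}$$

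Suppose that $\|\hat P-P\|\le\eta$ and $\|d\|>3\eta$. Then $\langle P,d\rangle\ge\|d\|^2-\eta\|d\|\ge\frac23\|d\|^2$. The update $\zeta=-d/\Lambda$ therefore lowers $R$ by at least $\|d\|^2/(6\Lambda)\ge3\eta^2/(2\Lambda)$.

As long as the estimates are accurate, the bound $\|r\|\le2\delta$ persists. Since $R\le2\delta^2$ initially, the algorithm returns within its iteration limit. That limit is $\mathrm{poly}(D,\Theta)$. By Lemma 1 and a union bound, all estimates are accurate with probability at least $1-\beta$ for a suitable $A=\mathrm{poly}(D,\Theta,1/\beta)$. The query count follows.

*The stopping point.* This step is a quantitative, finite-horizon version of the monotonicity argument in [6, Proposition 3.5].

At termination, $e:=P-\hat c$ satisfies $\|e\|\le4\eta$. By (2),

$$z:=r-e=\hat c+b(0)+\int_0^tHr.$$

Thus $\dot z=H(z+e)$, and

$$\frac d{dt}|z|^2\ge z^THz-e^THe\ge\frac{|z|^2}\kappa-|e|^2.$$

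Integrate from $0$ to $t$, and average over $t\in[\Theta-\Delta,\Theta]$. Using $\|z\|\le2\delta+4\eta\le3\delta$, we obtain

$$|z(0)|^2+\frac1\kappa\|z\|^2_{L^2[0,\Theta-\Delta]}\le\frac{9\delta^2}{\Delta}+16\eta^2\le\frac{\delta^2}{16\kappa}.$$

Consequently,

$$\|v+\nabla\Phi(x)\|_{L^2[0,\Theta-\Delta]}\le\frac\delta4+4\eta+\ell\sqrt{D\Theta}\le\frac\delta2,$$

and $|\hat g-\nabla\Phi(0)|\le|z(0)|+\ell\sqrt D\le\delta/2$. ∎

## Appendix C: Proof of the Lower Bounds

We use Bakhvalov's device of hiding a sum of random signs in disjoint bumps [14]. The additional task is to build a strongly convex function whose gradient norm at each point reveals just one sign, while its gradient at a target point depends on their sum. All implied constants in this appendix are absolute.

### 1) The functions

Put $n=10^5T$, $h=1/n$ and $\ell=n^{-3/4}$. For $\chi\in\{\pm1\}^n$, let $S_k=\sum_{i\le k}\chi_i$. Call $\chi$ *good* if $\max_k|S_k|\le10\sqrt n$.

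Fix a smooth $\psi\ge0$ with compact support in $(0,1)$ and integral one. Fix a smooth $\phi$ with compact support in $(-1,1)$ and $\phi'(0)=1$.

For $z\in\mathbb R^2$ with polar coordinates $(\rho,\vartheta)$, $\vartheta\in(-\pi,\pi]$, write $\tau=\rho^2/2$ and $y=\vartheta/\ell$. For $a>0$, define

$$W(\tau,y)=a\,h\,\phi(y)\sum_{i=1}^n\chi_i\,\psi\Big(\frac{\tau-1}h-i+1\Big).$$

At each point, $W$ depends on at most one sign. Let $z_0=(2,0)$.

**Lemma 3.** There is an absolute $a_0>0$ such that, for $a\le a_0$ and good $\chi$, some smooth $u:\mathbb R^2\to\mathbb R$ satisfies

$$|z+\nabla u(z)|=\rho(1+W),\qquad|\nabla^2u|_{\rm op}=O(a),\qquad|\nabla u(z)|=O(a\ell\rho),\tag{4}$$

$$\nabla u(z_0)=\Big(0,\frac{a\ell S_n}{2\sqrt n}\Big)+O(a^2\ell).\tag{5}$$

*Proof:* Let $U=\ell^{-2}\int_0^\tau W\,d\tau'$. Since $h^2/\ell^2=n^{-1/2}$, we have $U=a\,\alpha(\tau)\phi(y)$, where $|\alpha|\le10$ and $\alpha(\tau)=S_n/\sqrt n$ for $\tau\ge2$.

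We seek $u=\ell^2(U+Z)$, with $Z=0$ for $\tau\le1$. The first equation of (4) reads

$$(1+u_\tau)^2+\frac{u_\vartheta^2}{4\tau^2}=(1+W)^2.\tag{6}$$

It holds if $Z_\tau=\mathcal K(\tau,y,Z_y)$, where

$$\mathcal K(\tau,y,q)=-\frac{(U_y+q)^2/(4\tau^2)}{1+W+\sqrt{(1+W)^2-\ell^2(U_y+q)^2/(4\tau^2)}}.$$

The functions $U$, $W$ and their first three $y$-derivatives are $O(a)$. Hence, for $\tau\ge1$, $|q|\le a$ and small $a$,

$$\mathcal K,\mathcal K_y,\mathcal K_{yy}=O(a^2\tau^{-2}),\qquad\mathcal K_q,\mathcal K_{yq}=O(a\tau^{-2}),\qquad\mathcal K_{qq}=O(\tau^{-2}).$$

The characteristic equations for $q=Z_y$ and $k=Z_{yy}$ are

$$\dot y=-\mathcal K_q,\qquad\dot q=\mathcal K_y,\qquad\dot k=\mathcal K_{yy}+2\mathcal K_{yq}k+\mathcal K_{qq}k^2,$$

with $q=k=0$ at $\tau=1$. While $|q|,|k|\le a$, both $\dot q$ and $\dot k$ are $O(a^2\tau^{-2})$. Since $\tau^{-2}$ is integrable, $q$ and $k$ remain $O(a^2)$ for all $\tau$ when $a_0$ is small.

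The derivative $j$ of $y(\tau)$ with respect to its initial value obeys $\dot j=-(\mathcal K_{yq}+\mathcal K_{qq}k)j$, so it stays positive. Characteristics starting at $|y|\ge1$ are stationary. The characteristics therefore define a global smooth solution $Z$. It vanishes for $|y|\ge1$ and near $\tau=1$, and $Z_y,Z_{yy}=O(a^2)$. In particular, $u$ is smooth on $\mathbb R^2$ and vanishes for $\tau\le1$.

For $\tau\ge1$, we now have

$$u_\vartheta=\ell(U_y+Z_y)=O(a\ell),\qquad u_{\vartheta\vartheta}=O(a),\qquad u_\tau=W+\ell^2\mathcal K=O(a\ell).$$

Differentiating (6) gives

$$\begin{aligned}(1+u_\tau)u_{\tau\vartheta}&=(1+W)\frac{W_y}\ell-\frac{u_\vartheta u_{\vartheta\vartheta}}{4\tau^2},\\(1+u_\tau)u_{\tau\tau}&=(1+W)W_\tau-\frac{u_\vartheta u_{\tau\vartheta}}{4\tau^2}+\frac{u_\vartheta^2}{4\tau^3}.\end{aligned}$$

Here $W_y=O(ah)$, $W_\tau=O(a)$, and $W=0$ for $\tau\ge2$. Thus $u_{\tau\vartheta}$ and $\tau u_{\tau\tau}$ are $O(a)$.

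In the orthonormal polar frame, the gradient of $u$ is $(\rho u_\tau,u_\vartheta/\rho)$. Its Hessian has entries

$$u_\tau+2\tau u_{\tau\tau},\qquad u_{\tau\vartheta}-\frac{u_\vartheta}{\rho^2},\qquad u_\tau+\frac{u_{\vartheta\vartheta}}{\rho^2}.$$

This proves (4). At $z_0$ we have $\tau=2$, $y=0$ and $W=0$, which gives (5). ∎

### 2) The instances

Let $\Pi\in\mathbb R^{2\times D}$ have orthonormal rows orthogonal to $\mathbf 1$. Set

$$F_{m_*}(w)=\tfrac12|w|^2+u(\Pi w),\qquad F_m(w)=\tfrac12\Big|w-\frac{\Pi^Tz_0}{1-\pi_*}\Big|^2\quad(m\ne m_*).$$

For small $a_0$, all Hessians lie between $\frac34I$ and $\frac54I$.

To meet B1 and B2, replace each $F_m(w)$ by $\lambda R_0^2F_m(w/R_0)$, where $\lambda=4\mu/3$ and $R_0=(1-\pi_*)G/(2\lambda)$. After the corresponding change of query points, this leaves $s_m$ unchanged and rescales the reports by known factors. It multiplies gaps by $3(1-\pi_*)^2G^2/(16\mu)$. We may therefore work with the unscaled instance.

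The point $z^\star=\Pi w^\star$ solves $z^\star=z_0-\pi_*\nabla u(z^\star)$. By (4) and (5), $|z^\star-z_0|=O(a\ell)$, and so

$$z_2^\star=-\pi_*a\ell\Big(\frac{S_n}{2\sqrt n}+O(a)\Big).\tag{7}$$

With $z=\Pi w$, the straggler's reports are determined by

$$\bar g_{m_*}=\mathbf 1^Tw/D,\qquad|g_{m_*}|^2=|w|^2+\rho^2(2W+W^2).\tag{8}$$

Each report thus depends on at most one sign.

### 3) A reference experiment

Draw $\chi$ uniformly and fix a policy. In the reference experiment, the straggler's reports are given by (8), whether or not $\chi$ is good. Its analog signal is replaced by the signal $s^0$ that it would send if $u$ were zero.

The PS then learns at most one sign per round. Reveal additional signs so that exactly $T$ are known. Write $S_n=S'+S''$, where $S'$ is the sum of the revealed signs.

Every newly revealed sign is conditionally uniform, so $\mathbb E(S')^2=T$. Given everything revealed, $S''$ is a sum of $n-T$ independent uniform signs. Each of its values has probability at most $(n-T)^{-1/2}$. Therefore, for any guess $\hat\chi\in\{\pm1\}$ made by the PS,

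$$\Pr\{\hat\chi S''\le-\sqrt n/10\}\ge\frac12\Big(1-\frac{\sqrt n/10+1}{\sqrt{n-T}}\Big)\ge0.445.$$

Chebyshev's inequality gives $\Pr\{|S'|>\sqrt n/20\}\le0.004$. Kolmogorov's maximal inequality gives $\Pr\{\chi\text{ is not good}\}\le0.01$. Hence

$$\Pr\{\chi\text{ is good and }\hat\chi S_n\le-\sqrt n/20\}\ge0.43.\tag{9}$$

*Proof of Theorem 1(b):* Take $\Phi=F_{m_*}$, the target point $\Pi^Tz_0$, and a sufficiently small absolute $a$. A translation gives any other target point. There is no analog signal, so the reference experiment is the true one for good $\chi$.

Let $\hat\chi$ be the sign of the second entry of $\Pi\hat g$, with $\operatorname{sign}0=1$. On the event in (9), equation (5) shows that the error is at least $a\ell/50$. The target gradient has norm $2$, and $\ell=(10^5T)^{-3/4}$. Some good $\chi$ must make this error occur with probability at least $0.43$. ∎

### 4) The analog signal

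*Proof of the lower bound in Theorem 2:* Fix a good $\chi$. The vectors $s_{m_*}$ and $s^0$ are obtained by normalizing $w^\circ+\Pi^T\nabla u(z)$ and $w^\circ$ to length $\sqrt D$, where $w^\circ$ is the projection of $w$ onto $\mathbf 1^\perp$. If $\tau\le1$, they coincide. Otherwise $|w^\circ|\ge\rho>0$, and (4) gives

$$|s_{m_*}-s^0|\le\frac{2\sqrt D\,|\nabla u(z)|}{|w^\circ|}=O(\sqrt D\,a\ell).$$

The true and reference experiments use the same reports. Given the past, their Gaussian observations differ in relative entropy by at most $\gamma|s_{m_*}-s^0|^2$, for every choice of $\mathcal M$, $\theta$ and $\{p_m\}$. By the chain rule, the relative entropy between the two transcripts is $O(D\gamma Ta^2\ell^2)$.

Choose

$$a^2=c_1\min\Big\{1,\frac1{D\gamma T\ell^2}\Big\},$$

where $c_1$ is a sufficiently small absolute constant. Pinsker's inequality then bounds the total variation distance between the transcripts by $0.1$.

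Let $\hat\chi$ be minus the sign of the second entry of $\Pi\hat w$. By (9), there is a good $\chi$ for which $\hat\chi S_n\le-\sqrt n/20$ has probability at least $0.33$ in the true experiment. On that event, (7) gives $|\hat w-w^\star|\ge\pi_*a\ell/50$. Strong convexity now yields

$$F(\hat w)-F(w^\star)\ge\frac38\Big(\frac{\pi_*a\ell}{50}\Big)^2\ge c'\pi_*^2\min\Big\{T^{-3/2},\frac1{D\gamma T}\Big\}$$

for an absolute $c'>0$. Restoring the scale completes the proof. ∎
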